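# A SPECTRAL GAP DOES NOT SUFFICE FOR DECENTRALIZED SPLIT PROBLEMS WITH MULTIPLE OUTPUT SETS IN UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent split minimization problem with multiple output sets when each output is held by one node of a network and the operators have norm at most one. In Hilbert spaces, the number of communication rounds needed for a given mean residual is bounded in terms of the spectral gap and the norm of a solution, whatever the number of outputs. We prove that no algorithm extends this fact to all $p$-uniformly convex and uniformly smooth spaces, for any $p>2$. We construct a Banach space that has such an equivalent norm for every $p>2$, and a family of bounded-degree expanders, with the following property. For each $\varepsilon>0$ there is $R$ such that, in any fixed number of rounds on a large enough member of the family, every method leaves mean residual at least $1-\varepsilon$ on some system of scalar equations $T_vx=1$ with a solution of norm at most $R$. The zero vector has residual $1$. The methods may be nonlinear and randomized, may know the network, and may send unlimited messages. We also show that a self-adaptive algorithm has a rate independent of the number of outputs when the network satisfies a vector-valued Poincaré inequality.

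**Keywords.** Decentralized algorithm; Expander; Lower bound; Nonlinear spectral gap; Split minimization problem; Uniformly convex Banach space.

## 1. INTRODUCTION

Let $T$ be a bounded linear operator between two real Banach spaces, and let $C$ and $Q$ be closed convex sets in its domain and target. The Split Feasibility Problem of Censor and Elfving [1] asks for
$$x^*\in C \quad\text{with}\quad Tx^*\in Q. \tag{1.1}$$
Byrne [2] solved it by the CQ algorithm, and Schöpfer et al. [3] carried that algorithm to $p$-uniformly convex and uniformly smooth spaces. Reich et al. [4] allowed several output sets in Hilbert spaces.

In 2022, Godwin et al. [5] combined these directions. For operators $T_v:E\to E_v$ and convex functions $f_v$, indexed by a set $V$ with $N$ elements, they considered the problem of finding
$$x^*\in\bigcap_{v\in V}T_v^{-1}(\arg\min f_v), \tag{1.2}$$
together with fixed point constraints. Their method takes one self-adaptive step for each output and then averages all $N$ results in $E^*$.

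When $N$ is large and the pairs $(T_v,f_v)$ belong to different agents, this global average is replaced by exchanges between neighbours in a sparse network. In Hilbert spaces, the cost of doing so is governed by the spectral gap; see Scaman et al. [6]. On expanders it does not grow with $N$. For general norms, the bounds of Duchi et al. [7] contain a factor logarithmic in $N$. Since a main purpose of [3, 5] is to extend Hilbert space results, the following question arises.

> In a $p$-uniformly convex and uniformly smooth space, can (1.2) be solved to a given accuracy on expander networks in a number of rounds independent of $N$?

The standard analysis requires a bound on the least constant $\gamma(G,E)$ such that
$$\frac1{N^2}\sum_{v,w}\|x^v-x^w\|^2\le\frac{\gamma(G,E)}N\sum_{v,w}A_{vw}\|x^v-x^w\|^2\qquad(x^v\in E), \tag{1.3}$$
where $A$ is the normalized adjacency matrix of the network $G$. Lafforgue [8] and Mendel and Naor [9] constructed *super-expanders*, on which this constant stays bounded for every uniformly convex $E$. Whether all expanders behave in this way was recorded as open in [9]; see also [10]. The closest earlier work is the recent preprint [11]. It uses expanders of large girth to construct a superreflexive space whose sphere does not embed uniformly into Hilbert space. In view of it, we claim no novelty for the mere failure of (1.3) on expanders.

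Such a failure does not answer the question. It supplies one configuration that linear averaging mixes slowly, and an unrestricted algorithm can recognize that configuration and return the correct answer. To exclude all algorithms, one needs problems with incompatible solutions that look *exactly* the same to most agents.

We construct such problems. The highlights of this paper are as follows.

(1) The answer is negative for every $p>2$ (Theorem 4.2). In one space and on one family of expanders, no method with a bounded number of rounds is appreciably better in the worst case than returning $0$, once the bound on the solution is a large constant. This holds already for consistent linear equations.

(2) The lower bound assumes nothing about step sizes, inertia, linearity, continuity or message length. It survives every equivalent renorming.

(3) If $\gamma(G,E)$ is bounded, a decentralized form of the self-adaptive step of [5] has mean residual $O(K^{-1/p})$ after $K$ rounds on normalized consistent problems, uniformly in $N$ (Theorem 4.1).

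The space is built from the analytic families on trees of Pytlik and Szwarc [12] and Pimsner [13]. We truncate them by an analytic continuation argument in the spirit of [14], and average over support sizes on a logarithmic scale, as suggested by the twisted sums of [15]. The networks combine arithmetic quotients of products of trees [16, 17] with a variant of the replacement product [18].

## 2. PRELIMINARIES

Let $p\ge2$ and $1/p+1/q=1$. A space is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. Equivalently, its dual is $q$-uniformly smooth. If $E$ is also uniformly smooth, the gradient $J=J_E^p$ of $\frac1p\|\cdot\|^p$ is a bijection from $E$ onto $E^*$. As in [5], the Bregman distance is
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$

A *network* is a finite connected regular graph, with loops and multiple edges allowed. We write $\lambda_2(G)$ for the second largest eigenvalue of $A$. *Expanders* are networks of bounded degree with $\lambda_2$ bounded away from $1$.

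The following is the model of Linial [19], strengthened by full knowledge of the network.

**Definition 2.1.** A *deterministic $K$-round method* on $G$ assigns to each $v\in V$ an arbitrary map. This map produces $x^v\in E$ from the data $(T_w,f_w)$ of the agents within distance $K$ of $v$. The maps may depend on $G$, on $E$, and on a bound for the norm of a solution. A *$K$-round method* is a random choice of such a family of maps.

The residual of the output $w$ and the *mean residual* are
$$\rho_w(x)=\inf_{s\in E_w}\big(p\,(f_w(s)-\min f_w)+\|s-T_wx\|^p\big)^{1/p},\qquad
\operatorname{Res}=\frac1{N^2}\sum_{v,w}\rho_w(x^v).$$
The function $\rho_w^p$ is convex and vanishes exactly on $T_w^{-1}(\arg\min f_w)$. If $\|T_w\|\le1$, then $\rho_w$ is $1$-Lipschitz. If $f_w$ is the indicator function of $Q_w$, then $\rho_w(x)=\operatorname{dist}(T_wx,Q_w)$. A mean is the appropriate criterion, because a single distant agent may hold the only nontrivial constraint.

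**Definition 2.2.** Consider the systems
$$T_vx=1\quad(v\in V),\qquad T_v\in E^*,\quad\|T_v\|\le1, \tag{2.1}$$
that have a solution of norm at most $R$. They are instances of (1.2) with $\rho_w(x)=|T_wx-1|$. Let $e_E(G,K,R)$ be the infimum, over $K$-round methods, of the supremum of $\mathbb E\operatorname{Res}$ over these systems.

Returning $0$ shows that $e_E(G,K,R)\le1$. We use four known results.

**Lemma 2.1.** [3, 20] *If $E$ is $p$-uniformly convex and uniformly smooth, there are $\sigma,C_q>0$ such that, for $x,y\in E$ and $g\in E^*$,*
$$\Delta_p(x,y)\ge\sigma\|x-y\|^p,\qquad \|Jx-g\|^q\le\|Jx\|^q-q\langle g,x\rangle+C_q\|g\|^q .$$

**Lemma 2.2.** [21, Section 3] *Let $0<\alpha<1$. Suppose that all martingale difference sequences in a Banach space satisfy*
$$\mathbb E\Big\|\sum_{k\le n}d_k\Big\|^2\le Cn^\alpha\sum_{k\le n}\mathbb E\|d_k\|^2\qquad(n\ge1).$$
*Then the space has an equivalent $s$-uniformly smooth norm for each $1<s<2/(1+\alpha)$.*

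**Lemma 2.3.** (See, e.g., [22, Section 2].) *There are $d_0$ and $\lambda_0<1$ such that every finite set with at least two points carries a $d_0$-regular network with $\lambda_2\le\lambda_0$.*

Let $\mathbf G$ be the algebraic group over $\mathbb Q$ of Hamilton quaternions of norm one. For an odd prime $\ell$, the group $\mathbf G(\mathbb Q_\ell)\cong SL_2(\mathbb Q_\ell)$ acts on the $(\ell+1)$-regular tree $\mathcal T_\ell$. It preserves the proper colouring of the vertices by $0$ and $1$. It is transitive on the edges and on the vertices of each colour.

For a compact open subgroup $U=\prod_\ell U_\ell$ of the finite adelic group $\mathbf G(\mathbb A_f)$ and a nonempty finite set $S$ of odd primes, put
$$\Omega(U)=\mathbf G(\mathbb Q)\backslash\mathbf G(\mathbb A_f)/U,\qquad
\Gamma_S(U)=\{g\in\mathbf G(\mathbb Q):g\in U_\ell\text{ for all }\ell\notin S\}.$$

**Lemma 2.4.** [16, Chapters 6 and 7], [17]

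(i) *The set $\Omega(U)$ is finite, and inclusion induces a bijection*
$$\Gamma_S(U)\Big\backslash\prod_{\ell\in S}\mathbf G(\mathbb Q_\ell)/U_\ell\longrightarrow\Omega(U).$$

(ii) *If $\Gamma_{\{\ell\}}(U)$ acts freely on $\mathcal T_\ell$, the quotient is a finite connected bipartite graph. Its adjacency eigenvalues other than $\pm(\ell+1)$ have modulus at most $2\sqrt\ell$.*

Part (i) is strong approximation. Part (ii) is the Ramanujan bound, obtained from the Jacquet–Langlands correspondence and Deligne's theorem.

The von Neumann–Jordan constant $C_{NJ}(X)$ is the least $\kappa$ such that
$$\|x+y\|^2+\|x-y\|^2\le2\kappa(\|x\|^2+\|y\|^2)\qquad(x,y\in X).$$
Upper bounds for it pass to $\ell_2$-sums and to $L_2(X)$. It is the squared norm of a symmetric scalar matrix acting on $X\oplus_2X$, so $C_{NJ}(X^*)=C_{NJ}(X)$.

**Lemma 2.5.** *Let each $X_n$ be isomorphic to a Hilbert space, and let $C_{NJ}(X_n)\to1$. For every $p>2$, the space $E=(\bigoplus_nX_n)_2$ has an equivalent norm that is $p$-uniformly convex and uniformly smooth.*

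*Proof.* Fix $\alpha\in(0,1)$. There is $\eta>0$ such that, whenever $C_{NJ}(X)\le1+\eta$ and $\|a+tb\|\ge\|a\|$ for all real $t$,
$$\|a+b\|^2\le2^\alpha(\|a\|^2+\|b\|^2). \tag{2.2}$$
Otherwise, take counterexamples with $\eta\to0$ and $\|a\|^2+\|b\|^2=1$. A subsequence of the seminorms $(s,t)\mapsto\|sa+tb\|$ converges on $\mathbb R^2$. The limit satisfies the parallelogram inequality, hence the parallelogram law, and the coordinate vectors are orthogonal for it. This contradicts the failure of (2.2).

Apply (2.2) in $L_2(X)$ to the two halves of a martingale sum, and iterate. This gives the hypothesis of Lemma 2.2 for $X$, with $C=2^\alpha$. Each of $E$ and $E^*$ is the sum of such an $X$ and a space isomorphic to a Hilbert space. Since $\alpha$ is arbitrary and $E$ is reflexive, $E$ has an equivalent uniformly smooth norm $|\cdot|_0$ and an equivalent $p$-uniformly convex norm $|\cdot|$.

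We combine them as in [23]. The norms $(|\cdot|_0^p+|\cdot|^p/n)^{1/p}$ are $p$-uniformly convex. Hence their duals $|\cdot|_n$ satisfy
$$|g+h|_n^q+|g-h|_n^q\le2|g|_n^q+K_n|h|_n^q$$
for some $K_n\ge1$. These duals converge uniformly on bounded sets to the uniformly convex dual of $|\cdot|_0$.

The equivalent norm $(\sum_n2^{-n}K_n^{-1}|\cdot|_n^q)^{1/q}$ on $E^*$ satisfies an inequality of the same form, so it is $q$-uniformly smooth. Suppose that the midpoint convexity defect of its $q$th power tends to zero along bounded pairs $(g_k,h_k)$. Then the same holds for each $|\cdot|_n^q$, and hence for their uniform limit. Thus $g_k-h_k\to0$, and the norm is uniformly convex. Its predual norm has the required properties. □

## 3. THE PROPOSED ALGORITHM

This section describes the method used for the upper bound.

**Assumption 3.1.**

(1) The spaces $E$ and $E_v$ are $p$-uniformly convex and uniformly smooth.

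(2) The operators $T_v:E\to E_v$ are linear, with $\|T_v\|\le1$.

(3) The functions $f_v:E_v\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous.

(4) Problem (1.2) has a solution $x^*$ with $\|x^*\|\le R$.

**Algorithm 3.1.**

*Initialization:* Set $W=(I+A)/2$ and $x_0^v=0$ for all $v\in V$.

*Iterative steps:* For $n\ge0$, agent $v$ computes
$$\begin{cases}
s_n^v=\arg\min_s\big[f_v(s)+\frac1p\|s-T_vx_n^v\|^p\big],\\[2pt]
r_n^v=T_vx_n^v-s_n^v,\qquad g_n^v=T_v^*J^p_{E_v}r_n^v,\\[2pt]
Jy_n^v=Jx_n^v-\tau_n^vg_n^v,\\[2pt]
Jx_{n+1}^v=\sum_wW_{vw}Jy_n^w,
\end{cases}
\qquad
\tau_n^v=\Big(\frac{q\|r_n^v\|^p}{2C_q\|g_n^v\|^q}\Big)^{\frac1{q-1}} .$$
If $r_n^v=0$, it sets $y_n^v=x_n^v$. After $K$ rounds it returns $\bar x^v=\frac1K\sum_{n=1}^Kx_n^v$.

**Remark 3.1.** The step size is of the type used in [5], but the proximal step is taken with respect to the norm. Averaging in the dual space is standard in distributed mirror methods [7].

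## 4. CONVERGENCE ANALYSIS

We first prove the upper bound, which uses standard Bregman estimates. We then construct the space and the networks, and prove the main theorem.

### 4.1. The upper bound

Put $\tau_*=(q/(2C_q))^{1/(q-1)}$.

**Lemma 4.1.** *Under Assumption 3.1, the step sizes are well defined and*
$$\Delta_p(y_n^v,x^*)\le\Delta_p(x_n^v,x^*)-\frac{\tau_*}p\rho_v(x_n^v)^p .$$

*Proof.* We drop the indices. Optimality gives $J^p_{E_v}r\in\partial f(s)$. If $r=0$, then $\rho(x)=0$ and there is nothing to prove. Otherwise,
$$\langle g,x-x^*\rangle\ge\|r\|^p+f(s)-\min f>0,$$
so $g\ne0$. Since $\|g\|^q\le\|r\|^p$, we have $\tau\ge\tau_*$. By Lemma 2.1,
$$\Delta_p(x,x^*)-\Delta_p(y,x^*)\ge\tau\langle g,x-x^*\rangle-\frac{C_q\tau^q}q\|g\|^q
\ge\tau\big(\tfrac12\|r\|^p+f(s)-\min f\big).$$
The claim follows from $p\ge2$ and $\rho(x)^p=\|r\|^p+p(f(s)-\min f)$. □

**Theorem 4.1.** *Under Assumption 3.1, the output of Algorithm 3.1 satisfies*
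$$\operatorname{Res}\le\Big(\tau_*^{-1/p}+3(p\sigma)^{-1/p}\sqrt{\gamma(G,E)}\Big)\frac R{K^{1/p}} .$$

*Proof.* The definition of $\Delta_p$ gives the identity
$$\sum_wW_{vw}\Delta_p(y_n^w,x^*)-\Delta_p(x_{n+1}^v,x^*)=\sum_wW_{vw}\Delta_p(y_n^w,x_{n+1}^v).$$
Put
$$a_n^p=\frac1N\sum_v\rho_v(x_n^v)^p,\qquad b_n^p=\frac1N\sum_{v,w}W_{vw}\|y_{n-1}^w-x_n^v\|^p .$$
Average the identity over $v$, apply Lemmas 2.1 and 4.1, and sum over $n$. Since $\Delta_p(0,x^*)\le R^p/p$, we obtain
$$\sum_{n\ge1}a_n^p\le R^p/\tau_*,\qquad\sum_{n\ge1}b_n^p\le R^p/(p\sigma).$$

Let $\mathcal E(x)=(\frac1N\sum_{v,w}A_{vw}\|x^v-x^w\|^p)^{1/p}$. Insert $y_{n-1}^w$ between $x_n^v$ and $x_n^w$. Since $A_{vw}\le2W_{vw}$ and $1\le2W_{ww}$, we get $\mathcal E(x_n)\le2^{1+1/p}b_n\le3b_n$. Convexity now gives
$$\mathcal E(\bar x)\le3R(p\sigma K)^{-1/p},\qquad \frac1N\sum_w\rho_w(\bar x^w)\le R(\tau_*K)^{-1/p}.$$
Finally, average the inequality $\rho_w(\bar x^v)\le\rho_w(\bar x^w)+\|\bar x^v-\bar x^w\|$ over $v,w$, and use (1.3) and $p\ge2$. □

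In a Hilbert space, $\gamma(G,E)=1/(1-\lambda_2(G))$. For $L^r$ with $1<r<\infty$, this constant is bounded on every expander family (see [9, 10]). On the cubic graphs of [9, Theorem 1.1], it is bounded for each uniformly convex $E$. In all these cases the rate is independent of $N$.

### 4.2. Almost Hilbertian norms on quotients of products of trees

Fix regular trees $\mathcal T^1,\dots,\mathcal T^m$ of finite degrees at least three. A *chamber* is a tuple of edges, one from each tree. Let $\mathcal C$ be the set of chambers. The distance between two chambers is the maximum of the line-graph distances between their coordinates. Quotients of $\mathcal C$ carry the quotient metric. We write $e_c$ for a point mass, and $B[z]=B(z,z)$ for a bilinear form $B$.

**Lemma 4.2.** *Let $0<\delta<1$. There are an integer $k\ge1$ and a nonempty family $\mathcal B$ of positive semidefinite symmetric bilinear forms on the finitely supported real functions on $\mathcal C$ with the following properties. The family is invariant under $\prod_j\operatorname{Aut}(\mathcal T^j)$, and for all $B,B'\in\mathcal B$:*

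(a) $B'[z]\le(1+\delta)B[z]$ *for all $z$;*

(b) $\frac12\le B[e_c]\le2$;

(c) $B[e_c-e_{c'}]\le\delta^2$ *if* $\operatorname{dist}(c,c')\le1$;

(d) $B(e_c,e_{c'})=0$ *if* $\operatorname{dist}(c,c')>k$.

*Proof.* Fix a small $\varepsilon\in(0,1)$. Let $\mathcal T$ be one of the trees with every edge subdivided, so that its original edges become vertices.

*Step 1: an analytic family.* For complex $|\zeta|<1$, put $\omega=\sqrt{1-\zeta^2}$, using the principal branch. Given a root $o$, define
$$\xi^o_o=e_o,\qquad \xi_u^o=\omega e_u+\zeta\,\xi^o_{u^-}\quad(u\neq o),$$
where $u^-$ is the parent of $u$. If $o'$ is adjacent to $o$, consider the map
$$e_o\mapsto\omega e_o+\zeta e_{o'},\qquad e_{o'}\mapsto\omega e_{o'}-\zeta e_o,$$
which fixes all other basis vectors. It sends $\xi_u^o$ to $\xi_u^{o'}$. This is immediate for $u=o,o'$, and follows from the recursion for the other vertices. For real $\zeta$, the map is a rotation.

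For arbitrary roots, compose these maps along the path $o=o_0,\dots,o_n=o'$. The resulting operator $M(\zeta)$ sends each $\xi^o_u$ to $\xi^{o'}_u$ and is the identity off the path. On the path,
$$Me_{o_0}=\xi^{o'}_{o_0},\qquad Me_{o_i}=\omega\xi^{o'}_{o_i}-\zeta e_{o_{i-1}}\quad(i\ge1).$$
Its $(j,i)$ entry therefore has modulus at most $2|\zeta|^{j-i}$ for $j\ge i$ and at most $1$ for $j=i-1$. The remaining entries on the path vanish. Hence $\|M(\zeta)\|\le1+2/(1-|\zeta|)$ on $\ell_2(\mathcal T)$, for all choices of roots.

Put $\zeta_0=1-\varepsilon^2/4$. The operator $M(\zeta)$ is unitary for real $\zeta$. By Cauchy's estimate, there is a connected open neighbourhood $O$ of $[0,\zeta_0]$ in the unit disc, independent of the tree and the roots, on which $\|M(\zeta)\|\le1+\varepsilon$.

*Step 2: truncation.* Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $O$, with the norm
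$$\|f\|^2=|f(\zeta_0)|^2+\frac{\varepsilon^2}{12\,|O|}\int_O|f|^2 .$$
Then
$$1\le\|1\|\le1+\varepsilon,\qquad \|1-\zeta\|^2+\|\omega\|^2\le2(1-\zeta_0)+\varepsilon^2/2=\varepsilon^2. \tag{4.1}$$
Let $\mathcal H_k$ consist of the functions that vanish to order at least $k$ at $0$. These closed subspaces decrease to $\{0\}$, because $O$ is connected. Choose $k$ so that the orthogonal projection $\Pi$ onto $\mathcal H_k^\perp$ satisfies $\|\Pi1\|\ge1/(1+\varepsilon)$.

For a finitely supported complex function $z$ on $\mathcal T$, set
$$\Phi_oz=\Pi\sum_uz(u)\xi_u^o\in\ell_2(\mathcal T;\mathcal H),$$
where $\Pi$ acts on each coordinate. Thus $\|\Phi_oz\|$ is the distance from $\sum_u z(u)\xi^o_u$ to $\ell_2(\mathcal T;\mathcal H_k)$. Multiplication by $M(\zeta)$ preserves this subspace and has norm at most $1+\varepsilon$. Consequently,
$$\|\Phi_{o'}z\|\le(1+\varepsilon)\|\Phi_oz\|\qquad\text{for all roots }o,o'. \tag{4.2}$$
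Comparing with the root $u$ and using (4.1), we find, for adjacent $u,u'$,
$$(1+\varepsilon)^{-2}\le\|\Phi_oe_u\|\le(1+\varepsilon)^2,\qquad\|\Phi_o(e_u-e_{u'})\|\le\varepsilon(1+\varepsilon). \tag{4.3}$$
The coordinate of $\xi_u^o$ at the $i$th ancestor of $u$ is $\omega\zeta^i$ or $\zeta^i$. Hence $\Phi_oe_u$ is supported at distance less than $k$ from $u$.

*Step 3: products.* For each choice of roots $o_1,\dots,o_m$, put
$$B[z]=\|(\Phi_{o_1}\otimes\dots\otimes\Phi_{o_m})z\|^2 .$$
Automorphisms permute these forms, and the support property gives (d). By (4.2), changing a root amounts to applying an operator of norm at most $1+\varepsilon$ to one tensor factor. So $B'\le(1+\varepsilon)^{2m}B$.

By (4.3), $B[e_c]$ lies between $(1+\varepsilon)^{-4m}$ and $(1+\varepsilon)^{4m}$. If $\operatorname{dist}(c,c')\le1$, changing one coordinate at a time gives $B[e_c-e_{c'}]^{1/2}\le2m\varepsilon(1+\varepsilon)^{2m}$. For small $\varepsilon$ we obtain (a)–(c). □

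The next lemma glues these forms into a norm on a finite quotient.

**Lemma 4.3.** *Let $0<\delta<1$. There is $D$, depending only on $\delta$ and the trees, with the following property. Suppose that $\Gamma\le\prod_j\operatorname{Aut}(\mathcal T^j)$, that $X=\Gamma\backslash\mathcal C$ is finite, and that every nontrivial element of $\Gamma$ moves every chamber by more than $D$. Then $\mathbb R^X$ has a norm such that:*

(i) $C_{NJ}\le(1+\delta)^2$;

(ii) $|h(c)|\le2\|h\|$ *for all $c$, and* $|h(c)-h(c')|\le2\delta\|h\|$ *if* $\operatorname{dist}(c,c')\le1$;

(iii) *for each $c\in X$ there is $h_c$ with $h_c(c)=1$, $\|h_c\|\le2$ and $|\operatorname{avg}_Xh_c|\le\delta$.*

*Proof.* Take $k$ and $\mathcal B$ from Lemma 4.2, and fix $B_0\in\mathcal B$. Let $b$ be the size of a ball of radius $k$ in $\mathcal C$. Choose an integer $L\ge4b/\delta^3$. Take $D\ge4k2^{L+1}$, and so large that the hypothesis forces $|X|\ge2b/\delta$. The quotient map is then an isometry on balls of radius $k2^{L+1}$. We write $|\cdot|_2$ for the Euclidean norm on $\mathbb R^X$.

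*Step 1: vectors with small support.* Let $S\subset X$ have at most $2^{L+1}$ points. Join two points of $S$ if their distance is at most $k$, and call the components *clusters*. Each cluster $\Theta$ has an isometric lift to $\mathcal C$, unique up to $\Gamma$. Let $z_\Theta$ be the corresponding lift of the restriction of $z$ to $\Theta$.

For $z$ with at most $2^{L+1}$ nonzero coordinates, put
$$\nu(z)^2=\delta^2|z|_2^2+\sum_{\Theta\text{ cluster of }\operatorname{supp}z}\ \sup_{B\in\mathcal B}B[z_\Theta].$$
This does not depend on the lifts, because $\mathcal B$ is invariant. For any choice of lifts of the clusters of $S$, define a positive definite quadratic form on $\mathbb R^S$ by
$$B_S[z]=\delta^2|z|_2^2+\sum_{\Theta\text{ cluster of }S}B_0[z_\Theta].$$
By Lemma 4.2(d), the last sum splits over the clusters of $\operatorname{supp}z$. Lemma 4.2(a) then gives
$$B_S[z]\le\nu(z)^2\le(1+\delta)B_S[z]\qquad(z\in\mathbb R^S). \tag{4.4}$$

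*Step 2: the norm.* For $h\in\mathbb R^X$ and $1\le l\le L+1$, define the seminorms
$$\|h\|_S=\sup\{\langle h,z\rangle:z\in\mathbb R^S,\ \nu(z)\le1\},\qquad\|h\|_{(l)}=\max_{|S|\le2^l}\|h\|_S .$$
They increase with $S$ and $l$, and they are bounded by $|h|_2/\delta$. Set
$$\|h\|^2=\frac{|h|_2^2}{4b}+\frac1L\sum_{l=1}^L\|h\|_{(l)}^2 .$$

By (4.4), $\|\cdot\|_S^2$ lies between $(1+\delta)^{-1}B_S^*$ and $B_S^*$, where $B_S^*$ is the dual quadratic form. Therefore
$$\|g+h\|_S^2+\|g-h\|_S^2\le2(1+\delta)(\|g\|_S^2+\|h\|_S^2).$$
For $l\le L$, apply this to the union of two sets attaining $\|g+h\|_{(l)}$ and $\|g-h\|_{(l)}$. We obtain
$$\|g+h\|_{(l)}^2+\|g-h\|_{(l)}^2\le2(1+\delta)\big(\|g\|_{(l+1)}^2+\|h\|_{(l+1)}^2\big).$$
Now average over $l$. The shift of the index costs at most
$$\frac1L\|h\|_{(L+1)}^2\le\frac{|h|_2^2}{L\delta^2}\le\delta\|h\|^2,$$
and similarly for $g$. This proves (i).

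If $z$ has at most two nonzero coordinates, then $|\langle h,z\rangle|\le\nu(z)\|h\|_{(1)}\le\nu(z)\|h\|$. Moreover, $\nu(e_c)^2\le3$, and $\nu(e_c-e_{c'})^2\le3\delta^2$ when $\operatorname{dist}(c,c')\le1$. This proves (ii).

*Step 3: the functions $h_c$.* Fix a lift $\tilde c$ of $c$. If $\operatorname{dist}(c,c')\le k$, let $\tilde c'$ be the lift of $c'$ nearest to $\tilde c$, and put
$$h_c(c')=B_0(e_{\tilde c},e_{\tilde c'})/B_0[e_{\tilde c}].$$
Put $h_c(c')=0$ otherwise. Then $h_c(c)=1$, $|h_c|\le2$, and $h_c$ has at most $b$ nonzero values. Thus $|h_c|_2^2\le4b$ and $|\operatorname{avg}_Xh_c|\le\delta$.

Let $z$ have at most $2^L$ nonzero coordinates. Take $S=\operatorname{supp}z\cup\{c\}$, and lift the cluster $\Theta$ containing $c$ through $\tilde c$. By Lemma 4.2(d), the Cauchy–Schwarz inequality and (4.4),
$$\langle h_c,z\rangle=\frac{B_0(e_{\tilde c},z_\Theta)}{B_0[e_{\tilde c}]}\le\sqrt2\,\nu(z).$$
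Hence $\|h_c\|^2\le1+2$, which proves (iii). □

### 4.3. Arithmetic quotients

Colour each tree properly by $0$ and $1$, and let $\mathcal I=\{1,\dots,m\}\times\{0,1\}$. For $i=(j,a)\in\mathcal I$, write $c\sim_ic'$ if the two chambers agree outside coordinate $j$ and their $j$th edges share the endpoint of colour $a$. These equivalence relations descend to quotients by colour-preserving groups.

**Lemma 4.4.** *For each $m$, there are regular trees $\mathcal T^1,\dots,\mathcal T^m$ with the following property. Given $D>0$ and $\eta\in(0,1)$, there exist:*

- *a finite quotient $X=\Gamma\backslash\mathcal C$, where $\Gamma$ preserves colours and its nontrivial elements move every chamber by more than $D$;*
- *a finite set $Y$ with equivalence relations $\sim_i$ $(i\in\mathcal I)$, all of whose classes have at least two points;*
- *a random map $\varphi:Y\to X$.*

*They satisfy the following conditions.*

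(a) *Every realization of $\varphi$ preserves each $\sim_i$ and has fibres of equal size.*

(b) $\mathbb P(\varphi(y)=c)\ge(1-\eta)/|X|$ *for all $y\in Y$ and $c\in X$.*

(c) *Let $P_i$ denote averaging over the classes of $\sim_i$ in $Y$. For every $j$ and every $u:Y\to\mathbb R$ with mean zero,*
$$\|u-P_{(j,0)}u\|_2^2+\|u-P_{(j,1)}u\|_2^2\ge\tfrac14\|u\|_2^2 .$$

*Proof.* Choose distinct primes $\ell_0,\dots,\ell_m\ge5$, and let $\mathcal T^j=\mathcal T_{\ell_j}$. For $t\ge2$, define $U=\prod_\ell U_\ell$ as follows:

- $U_{\ell_0}$ is the stabilizer of a vertex $o$ of colour $0$;
- for $1\le j\le m$, $U_{\ell_j}$ is the stabilizer of an edge;
- $U_3$ is the kernel of $SL_2(\mathbb Z_3)\to SL_2(\mathbb Z/3^t)$;
- at the other primes, $U_\ell$ is the norm-one group of the completed Hurwitz order.

*Freeness.* Let $U'$ be any compact open product subgroup with $U'_3=U_3$. An element of $\mathbf G(\mathbb Q)$ that lies in a conjugate of $U'$ has an integer trace. This trace lies in $[-2,2]$ and is congruent to $2$ modulo $9$. So it equals $2$, and the element is $1$. All the actions used below are therefore free.

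*The set $X$.* Let $X=\Omega(U)$ and $\Gamma=\Gamma_{\{\ell_1,\dots,\ell_m\}}(U)$. By Lemma 2.4(i), $X=\Gamma\backslash\mathcal C$. As $t$ varies, these groups $\Gamma^{(t)}$ are nested normal subgroups of $\Gamma^{(2)}$ with trivial intersection. The group $\Gamma^{(2)}$ acts freely on $\mathcal C$ with finitely many orbits. Hence only finitely many of its conjugacy classes contain an element that moves some chamber by at most $D$. For large $t$, the group $\Gamma^{(t)}$ meets none of the nontrivial classes among them. Fix such a $t$.

*The set $Y$ and the map $\varphi$.* By Lemma 2.4, $X$ is also the set of vertices of colour $0$ in the connected regular bipartite graph $\Gamma_{\{\ell_0\}}(U)\backslash\mathcal T_{\ell_0}$. Choose $s$ so large that all $2s$-step transition probabilities between these vertices are at least $(1-\eta)/|X|$.

Let $g$ be a random element of $\mathbf G(\mathbb Q_{\ell_0})$, with finitely many values, such that $go$ is distributed as the endpoint of a $2s$-step simple random walk from $o$. Put
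$$\widetilde U=U\cap\bigcap_ggUg^{-1},\qquad Y=\Omega(\widetilde U),\qquad\varphi([x])=[xg].$$
The map is well defined because $g^{-1}\widetilde Ug\subset U$. The group $\widetilde U$ differs from $U$ only at $\ell_0$.

On $Y$, let $\sim_{(j,a)}$ identify the points that become equal when $U_{\ell_j}$ is enlarged to the stabilizer of the endpoint of colour $a$. The same description gives the relation $\sim_{(j,a)}$ on $X$.

*Verification.* Since $g$ commutes with $\mathbf G(\mathbb Q_{\ell_j})$ for $j\ge1$, the map $\varphi$ preserves the relations. By freeness, each fibre has $[U:g^{-1}\widetilde Ug]$ points. This proves (a).

By Lemma 2.4(i), each $y\in Y$ has a representative $x\in\mathbf G(\mathbb Q_{\ell_0})$. Then $\varphi(y)$ is the image of $xgo$, which is the endpoint of a $2s$-step walk from $xo$. This proves (b).

Finally, apply Lemma 2.4 to $\widetilde U$ with $S=\{\ell_j\}$. It identifies $Y$ with the edge set of a connected bipartite Ramanujan graph of degree $\ell_j+1$. Here $P_{(j,a)}$ is the projection onto the functions of the endpoint of colour $a$. On functions with mean zero,
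$$\|P_{(j,0)}+P_{(j,1)}\|\le1+\|P_{(j,0)}P_{(j,1)}\|\le1+\frac{2\sqrt{\ell_j}}{\ell_j+1}\le\frac74 .$$
This proves (c). □

### 4.4. The main theorem

**Theorem 4.2.** *There exist a separable real Banach space $E$, an integer $d$, a number $\lambda<1$, and $d$-regular networks $G_1,G_2,\dots$ with $\lambda_2(G_n)\le\lambda$, such that the following hold.*

(i) *For every $p>2$, the space $E$ has an equivalent $p$-uniformly convex and uniformly smooth norm.*

(ii) *For every equivalent norm on $E$, there is a constant $c_0$ such that*
$$\liminf_{n\to\infty}e_E(G_n,n,R)\ge1-\frac{c_0}{R^2}\qquad\text{for all }R>0 .$$

The same bound holds a fortiori for any fixed number of rounds. For a Hilbert space $H$, in contrast, Theorem 4.1 gives $e_H(G_n,n,R)=O(R/\sqrt n)$ on the same networks.

*Proof.* In Steps 1–3 we fix $n$ and put
$$m=(d_0+1)^{2n},\qquad\delta=\frac1{10\sqrt{2m}},\qquad\eta=\frac1{2n}.$$
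Take the trees of Lemma 4.4, then $D$ from Lemma 4.3, and then $X,Y,\varphi$ from Lemma 4.4. By increasing $D$, we may assume that a ball of radius $1$ contains at most half of $X$.

*Step 1: the network.* Let $H_n$ be a network on $2m$ vertices given by Lemma 2.3. Each vertex has at least $m$ vertices at distance greater than $2n$. By Dirac's theorem, the graph of such distant pairs has a Hamilton cycle, and hence a perfect matching. We may therefore label the vertices of $H_n$ by $\mathcal I$ so that
$$\operatorname{dist}_{H_n}\big((j,0),(j,1)\big)>2n\qquad(1\le j\le m). \tag{4.5}$$

The vertex set of $G_n$ is $V=\mathcal I\times Y$. Place a copy of $H_n$ on each set $\mathcal I\times\{y\}$. For each $i$ and each class $Z$ of $\sim_i$ in $Y$, place a network from Lemma 2.3 on $\{i\}\times Z$. The resulting graph has degree $d=2d_0$.

Let $g:V\to\mathbb R$ have mean zero, and use normalized $L_2$ norms. Let $P'$ average over $\mathcal I$, and let $P''$ act as $P_i$ on $\{i\}\times Y$. Then
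$$\langle(I-A)g,g\rangle\ge\frac{1-\lambda_0}2\big(\|g-P'g\|^2+\|g-P''g\|^2\big).$$
The function $u=P'g$ depends only on $y$ and has mean zero. Lemma 4.4(c) gives
$$\|u\|\le\sqrt8\,\|u-P''u\|\le\sqrt8\,\big(\|g-P'g\|+\|g-P''g\|\big).$$
It follows that $\|g\|^2\le32(\|g-P'g\|^2+\|g-P''g\|^2)$. Hence $G_n$ is connected, and
$$\lambda_2(G_n)\le\lambda:=1-\frac{1-\lambda_0}{64}.$$

*Step 2: classes that cannot be distinguished locally.* For $i\in\mathcal I$ and $c\in X$, let $[c]_i$ be the class of $c$ under the equivalence relation generated by all $\sim_{i'}$ with $\operatorname{dist}_{H_n}(i,i')\le n$.

By (4.5), these generators include at most one of $\sim_{(j,0)}$ and $\sim_{(j,1)}$ for each $j$. Lift a chain of such relations to $\mathcal C$. In each coordinate, the edge then only turns about one fixed endpoint. Therefore
$$c'\in[c]_i\ \Longrightarrow\ \operatorname{dist}(c,c')\le1. \tag{4.6}$$

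Now suppose that $(i,y)$ is within distance $n$ of $(i_0,y_0)$ in $G_n$. Along a shortest path between them, the second coordinate changes only by relations $\sim_{i'}$ with $\operatorname{dist}_{H_n}(i,i')\le n$. By Lemma 4.4(a),
$$[\varphi(y)]_i=[\varphi(y_0)]_i . \tag{4.7}$$

*Step 3: the functionals.* Let $\mathcal P$ be the set of all pairs $(i,[c]_i)$. Put $F_n=\mathbb R^X\oplus_2\ell_2(\mathcal P)$, with the norm of Lemma 4.3 on the first summand. Define functionals on $F_n$ by
$$s_{i,c}(h,a)=\operatorname{avg}_{[c]_i}h+a(i,[c]_i),\qquad t_{i,c}=s_{i,c}-\frac1{|X|}\sum_{c'\in X}s_{i,c'} .$$
By Lemma 4.3(ii), $\|s_{i,c}\|\le3$. Hence
$$\|t_{i,c}\|\le6,\qquad\sum_{c\in X}t_{i,c}=0,\qquad t_{i,c}\text{ depends only on }(i,[c]_i). \tag{4.8}$$

We claim that for each $c\in X$ there is $z_c\in F_n$ with
$$\|z_c\|\le3,\qquad t_{i,c}(z_c)=1\quad\text{for all }i\in\mathcal I. \tag{4.9}$$
Take $z_c=(h_c,a)$, where $a$ has the value $a_i$ at $(i,[c]_i)$ and vanishes elsewhere. Then
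$$t_{i,c}(z_c)=\operatorname{avg}_{[c]_i}h_c-\operatorname{avg}_Xh_c+a_i\Big(1-\frac{|[c]_i|}{|X|}\Big).$$
By (4.6) and Lemma 4.3, the difference of the two averages is within $5\delta$ of $1$. The factor multiplying $a_i$ is at least $\frac12$. We can thus solve the equations with $|a_i|\le10\delta$. Then $\|a\|_2\le10\delta\sqrt{2m}=1$, and (4.9) follows.

*Step 4: the space.* Put
$$E=\Big(\bigoplus_{n\ge1}\ell_2(F_n)\Big)_2 .$$
Each $F_n$ is finite dimensional, so $\ell_2(F_n)$ is isomorphic to a Hilbert space. By Lemma 4.3(i), $C_{NJ}(\ell_2(F_n))\to1$. Lemma 2.5 now proves (i).

For (ii), fix a norm on $E$ that lies between $\theta^{-1}$ and $\theta$ times the original one. Let
$$M=\lfloor R^2/(324\theta^4)\rfloor,\qquad c_0=648\,\theta^4 .$$
If $M\le1$, the asserted bound is negative. We therefore assume that $M\ge2$, and put $\mu=(6\theta\sqrt M)^{-1}$.

*Step 5: the hard systems.* Fix $n$. For $x\in E$, let $x_1,\dots,x_M\in F_n$ be the first $M$ coordinates of its $n$th component. Let $\varphi_1,\dots,\varphi_M$ be copies of $\varphi$, and let $c_1,\dots,c_M$ be uniform in $X$, all independent. For $\Lambda\subset\{1,\dots,M\}$ and $w=(i,y)\in V$, define
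$$T_w^\Lambda x=\mu\sum_{k\in\Lambda}t_{i,c_k}(x_k)+\mu\sum_{k\notin\Lambda}t_{i,\varphi_k(y)}(x_k). \tag{4.10}$$
By (4.8), $\|T^\Lambda_w\|\le1$.

If $\Lambda\ne\emptyset$, choose $k\in\Lambda$, place $z_{c_k}/\mu$ in coordinate $k$, and put $0$ elsewhere. By (4.9), this vector solves every equation $T_w^\Lambda x=1$. Its norm is at most $18\theta^2\sqrt M\le R$. So (4.10) is an admissible system.

Write $\bar t_c=\frac1{2m}\sum_it_{i,c}$. The fibres of each $\varphi_k$ have equal size, so (4.8) gives
$$\frac1N\sum_wT_w^\Lambda x=\mu\sum_{k\in\Lambda}\bar t_{c_k}(x_k). \tag{4.11}$$

*Step 6: the lower bound.* Fix a deterministic $n$-round method and an agent $v=(i_0,y_0)$. Define $\beta\in X^M$ by
$$\beta_k=c_k\quad(k\in\Lambda),\qquad\beta_k=\varphi_k(y_0)\quad(k\notin\Lambda).$$
By (4.7) and (4.8), every $w=(i,y)$ within distance $n$ of $v$ satisfies
$$T_w^\Lambda x=\mu\sum_{k=1}^Mt_{i,\beta_k}(x_k).$$
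The output of $v$ is therefore a function $x^v(\beta)$, and *this function is the same for every $\Lambda$*. By Lemma 4.4(b), for every $\Lambda$, the law of $\beta$ is at least $(1-\eta)^M$ times the uniform law on $X^M$.

Put $\alpha_k(\beta)=\mu\,\bar t_{\beta_k}\big(x^v(\beta)_k\big)$. By (4.11) and the triangle inequality,
$$\mathbb E\,\frac1N\sum_w|T_w^\Lambda x^v-1|\ \ge\ (1-\eta)^M\operatorname*{avg}_{\beta\in X^M}\Big|\sum_{k\in\Lambda}\alpha_k(\beta)-1\Big| .$$
Now choose $\Lambda$ uniformly among the $M+1$ sets $\{1\},\dots,\{M\},\{1,\dots,M\}$. All real numbers $\alpha_k$ satisfy
$$\sum_{k=1}^M|\alpha_k-1|+\Big|\sum_{k=1}^M\alpha_k-1\Big|\ge M-1 .$$
Averaging over $v$, we conclude that
$$\mathbb E\operatorname{Res}\ge\Big(1-\frac1{2n}\Big)^M\,\frac{M-1}{M+1}. \tag{4.12}$$

The distribution of systems is finitely supported and does not depend on the method. Hence (4.12) also holds for randomized methods, and its right side is a lower bound for $e_E(G_n,n,R)$. Letting $n\to\infty$ gives
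$$\liminf_{n\to\infty}e_E(G_n,n,R)\ge1-\frac2{M+1}\ge1-\frac{c_0}{R^2}.\qquad\square$$

## 5. APPLICATIONS

Fix $p>2$. In this section, $E$ and $G_n$ are as in Theorem 4.2, and $E$ carries a norm given by part (i).

### 5.1. Averaging in the dual space

The global average used in [5] cannot be imitated locally on these networks.

**Corollary 5.1.** *There is $c_1>0$ with the following property. For every $n$ and every $n$-round method on $G_n$ with inputs and outputs in $E^*$, there are inputs $g_v$ in the unit ball whose outputs $\hat g_v$ satisfy*
$$\mathbb E\,\frac1N\sum_v\Big\|\hat g_v-\frac1N\sum_wg_w\Big\|\ge c_1 .$$

*Proof.* Use (4.10) as the input, with $M=1$, $\mu=1/(6\theta)$, and $\Lambda$ equally likely to be $\emptyset$ or $\{1\}$. In both cases, the output of an agent is the same function of $\beta$. By (4.11), the two averages are $0$ and $\mu\bar t_\beta$. By (4.9), $\|\mu\bar t_\beta\|\ge1/(18\theta^2)$. Since $1-\eta\ge\frac12$, the triangle inequality gives the claim with $c_1=1/(72\theta^2)$. □

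### 5.2. Random selection of the output sets

Under Assumption 3.1, start from $0$ and apply the local step of Algorithm 3.1 to $K$ outputs chosen independently and uniformly. Take expectations in Lemma 4.1, sum, and use convexity. The mean $\bar x$ of the first $K$ iterates then satisfies
$$\mathbb E\,\frac1N\sum_w\rho_w(\bar x)\le R(\tau_*K)^{-1/p}.$$

Independent samples cannot be replaced by a stationary random walk on an expander. Indeed, a procedure that sees the data along an $n$-step walk on $G_n$ defines an $n$-round method, in which agent $v$ simulates the walk started at $v$. By Theorem 4.2, its worst-case expected residual is at least $1-c_0/R^2-o(1)$ as $n\to\infty$.

### 5.3. Common fixed point problems

For a system (2.1), let $S_v$ be the Bregman projection onto the hyperplane $\{x:T_vx=1\}$. This mapping is Bregman relatively nonexpansive and is determined by $T_v$. Moreover, $\|x-S_vx\|\ge|T_vx-1|$. The lower bound of Theorem 4.2 therefore also holds for the mean displacement $N^{-2}\sum_{v,w}\|x^v-S_wx^v\|$ of Bregman relatively nonexpansive mappings with a common fixed point of norm at most $R$.

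## 6. CONCLUSION

For normalized consistent split problems with multiple output sets, a Poincaré inequality with values in the underlying space gives a decentralized rate independent of the number of outputs. The ordinary spectral gap suffices in Hilbert spaces. For every $p>2$, it fails to suffice in some $p$-uniformly convex and uniformly smooth space, whichever algorithm is used.

The lower bound concerns one specially constructed space and family of networks. We have not estimated how fast the number of rounds must grow with $N$, and the case $p=2$ is not covered.
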